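# Tight Privacy Amplification by Top-$k$ Sparsification with Error Feedback in Decentralized Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many private decentralized methods add Gaussian noise to each gradient, transmit only the $k$ largest of $d$ coordinates, and store the rest for later. It has been unclear whether this sparsification strengthens differential privacy, because the selection depends on the data and the stored coordinates are eventually sent. We determine the required noise up to logarithmic factors. Suppose that an agent holds $q$ records, samples one in each of $R$ steps, and has gradient coordinates bounded by $G/\sqrt d$. For inverse-polynomial $\delta$, the variance that is necessary and sufficient for $(\varepsilon,\delta)$-privacy of all its messages is
$$\widetilde\Theta\Big(G^2\Big[\frac kd+\frac{R\min\{1,kR/d\}}{q^2\varepsilon^2}\Big]\Big).$$
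Sparsification therefore lowers the noise floor of private stochastic gradient descent by the full compression ratio, but it does not lower the long-run cost. For one pass over the data in a fixed order, the entire variance falls by that ratio. The sufficient conditions cover momentum, random activation, coordinatewise event triggers and arbitrary graphs. They also cover gradients taken at hidden local iterates, under a step-size condition.

## I. Introduction

Decentralized optimization lets a network of agents train a common model while each keeps its own data. The messages that the agents exchange are long, and they can disclose the records from which they were computed. A standard way to shorten them is to send only the $k$ coordinates of largest magnitude and to carry the remainder into the next iteration. This is known as error feedback [2], [3]. A standard way to limit disclosure is to add Gaussian noise calibrated to differential privacy (DP) [4], [5].

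One may hope that an agent who sends less also needs less noise. Such amplification has been established for masks that are chosen independently of the private data [6]–[8]. For data-dependent selection, the sparse vector technique [4], one-shot top-$k$ selection [9] and target charging [10] pay essentially only for the items that are selected. These analyses do not cover a method in which an unselected noisy value stays in memory, competes in every later selection, and is finally released. For such a method, the usual rigorous approach treats compression as post-processing, which gives no amplification.

Huo, Liu, Ding, Johansson and Shi [1] raised this question for decentralized non-convex optimization. Their algorithm, DO-ADP, combines momentum, activation with probability $p$, and $\mathrm{Top}_k$ with error feedback. They propose reducing the noise variance by the factor $kp^2/d$. Their argument treats the selected set as fixed and charges a record only for the coordinates sent in the iteration that uses it. It does not account for the selection or for the memory.

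We analyze the complete transcript, including both effects. The contributions are as follows.

1) We prove that data-dependent sparsification with memory amplifies privacy by the compression ratio (**Theorem 1**). Up to logarithms, one use of a record costs as much as releasing $k$ noisy coordinates, although all $d$ may eventually be released. The algorithms and their independent Gaussian noise are left unchanged. To our knowledge, this is the first such guarantee for $\mathrm{Top}_k$ with error feedback.

2) We prove a matching lower bound for all $d$, $k$, $q$ and $R$ (**Theorem 2**). It shows that amplification ends once $R$ is of order $q^2\varepsilon^2$. In particular, the calibration of [1] is insufficient for small $\delta$ when $d/k$ is large.

3) We show that the reduced noise improves the non-convex convergence bound of single-sample private stochastic gradient descent (SGD) by a polynomial factor in $d$ (**Theorem 3**, **Corollary 1**).

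The proof splits the effect of a record over dyadic time scales. In a window of length $\tau$, the accumulated noise protects each coordinate better by a factor $\sqrt\tau$, while at most $k\tau$ coordinates are sent. These effects cancel, so every scale costs the same. Paying only for transmitted coordinates follows the idea of [10]. Spreading a shift over later noise comes from amplification by iteration [11]. The use of product sets is the rectangle property from communication complexity, which was applied to DP in [12].

Section II formulates the problem and Section III describes the algorithms covered. Sections IV and V analyze privacy and convergence, and Section VI concludes.

*Notation:* We write $[d]=\{1,\dots,d\}$, $[y]_J$ for the coordinates of $y$ in $J$, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean norm. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. Throughout, $\varepsilon\in(0,1]$, $\delta\in(0,1/2]$, $k\in[d]$, and
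$$\Lambda=C_0\ln(2dR/\delta),$$
where $C_0$ is a sufficiently large absolute constant. A tilde on $O$, $\Omega$ or $\Theta$ hides powers of $\Lambda$. All sets and maps are Borel measurable.

## II. Preliminaries and Problem Formulation

### A. Basic Setup

Agent $i\in[n]$ holds a dataset $\mathcal D_i$ of $q\ge2$ records. The agents minimize
$$f(x)=\frac1n\sum_{i=1}^n\frac1q\sum_{\zeta\in\mathcal D_i}l_i(x,\zeta),\qquad x\in\mathbb R^d,$$
where the losses may be non-convex.

**Assumption 1.** $\|\nabla l_i(x,\zeta)\|_\infty\le G/\sqrt d$ for all $i$, $x$ and $\zeta$.

**Assumption 2.** Each map $\nabla l_i(\cdot,\zeta)$ is $L$-Lipschitz.

Assumption 1 is the sensitivity assumption of [1]. Assumption 2 is used only where stated.

### B. Sparsified Momentum SGD

In DO-ADP [1], agent $i$ keeps an iterate $x_{i,t}$, a momentum $m_{i,t}$ and a public replica $\hat x_{i,t}$. With an activation variable $\eta_{i,t}\sim\mathrm{Bern}(p)$, a sampled gradient $g_{i,t}$ taken at $x_{i,t}$, and noise $\theta_{i,t}\sim\mathcal N(0,\sigma^2I_d)$, it computes
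$$
\begin{aligned}
m_{i,t+1}&=\beta m_{i,t}+\eta_{i,t}(g_{i,t}+\theta_{i,t}),\\
x_{i,t+1}&=x_{i,t}-\alpha\eta_{i,t}m_{i,t+1}+\gamma\textstyle\sum_jw_{ij}(\hat x_{j,t}-\hat x_{i,t}),\\
\hat x_{i,t+1}&=\hat x_{i,t}+\eta_{i,t}\,\mathrm{Top}_k(x_{i,t+1}-\hat x_{i,t}).
\end{aligned}\tag{1}
$$
Here $w_{ij}$ are the graph weights, and $\mathrm{Top}_k$ keeps the $k$ entries of largest magnitude, with ties broken by index. An active agent transmits the increment of its replica.

### C. Privacy Leakage and DP

We write $P\approx_{\varepsilon,\delta}Q$ if $P(A)\le e^\varepsilon Q(A)+\delta$ and $Q(A)\le e^\varepsilon P(A)+\delta$ for every event $A$.

**Definition 1.** An algorithm is $(\varepsilon,\delta)$-DP if the laws $P,Q$ of all messages in the network satisfy $P\approx_{\varepsilon,\delta}Q$ whenever the two inputs differ in one record of one agent.

This relation is preserved by post-processing and by mixing pairs of laws with common weights. We also use three standard facts.

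**Lemma 1.**

i) If $P_{h-1}\approx_{\varepsilon_h,\delta_h}P_h$ for $h\in[N]$, then $P_0\approx_{\varepsilon',\delta'}P_N$ with $\varepsilon'=\sum_h\varepsilon_h$ and $\delta'=e^{\varepsilon'}\sum_h\delta_h$.

ii) (Adaptive composition [13].) Suppose that the conditional laws of each of $M$ steps satisfy $\approx_{\varepsilon',\delta'}$ for every history, where $\varepsilon'\le1$. Then the joint laws satisfy the relation with parameters $\varepsilon'\sqrt{2M\Lambda}+2M\varepsilon'^2$ and $M\delta'+e^{-\Lambda}$.

iii) Let two processes generate finitely many vectors $Z_s\sim\mathcal N(b_s,\sigma^2I)$ and $Z_s\sim\mathcal N(b'_s,\sigma^2I)$, where $b_s,b'_s$ are functions of $Z_1,\dots,Z_{s-1}$. Let $0<\mu\le1$. Suppose that $\sum_s\|b_s-b'_s\|^2\le\mu^2\sigma^2$ except with probability $\eta$ under each process. Then their laws satisfy $\approx_{2\mu\sqrt\Lambda,\ \eta+e^{-\Lambda}}$.

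*Proof.* Part i) follows by iterating the definition. Part iii) is proved in Appendix A. ∎

### D. Problem Statement

We address three questions.

(a) Does sparsification amplify privacy when it depends on the data and has memory?

(b) What is the least noise that gives $(\varepsilon,\delta)$-DP?

(c) How does the answer affect the convergence guarantee?

## III. Algorithm Framework

### A. Sparsified Communication

The privacy proof uses only the following property of $\mathrm{Top}_k$.

**Definition 2.** A *$k$-sparse rule* assigns to each $y\in\mathbb R^d$ a set $\mathcal J(y)\subseteq[d]$ of size at most $k$, subject to one condition. For every $J$ and every fixed value of $[y]_J$, the set of values of the other coordinates for which $\mathcal J(y)=J$ is a product $\prod_{j\notin J}A_j$, possibly empty.

$\mathrm{Top}_k$ has this property, since each unselected coordinate must separately lose to all selected ones. A fixed mask has it too. So does a trigger that selects $j$ when $[y]_j$ lies in a given set, and keeps the $k$ lowest indices if more than $k$ fire. Drawing the mask or the sets at random gives $\mathrm{Random}_k$ and stochastic event triggers. A translate of a $k$-sparse rule is again $k$-sparse.

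### B. Local Recursion

**Algorithm 1** (one agent). Set $m_0=y_0=0$. At the agent's $s$-th active iteration:

1. Choose a record $\zeta_s$. Set $g_s=\nabla l_i(c_s,\zeta_s)$ in the *public mode*, or $g_s=\nabla l_i(c_s-\alpha y_{s-1},\zeta_s)$ in the *local mode*.
2. Draw $\theta_s\sim\mathcal N(0,\sigma^2I_d)$ and set
$$m_s=\beta_sm_{s-1}+g_s+\theta_s,\qquad y_s=y_{s-1}+m_s.\tag{2}$$
3. Send $J_s=\mathcal J_s(y_s)$ and $[y_s]_{J_s}$.

The point $c_s$ and the $k$-sparse rule $\mathcal J_s$ may depend arbitrarily on earlier messages in the network and on auxiliary coins. These coins are independent of the data, the sampling and the noise. The activation times and the factors $\beta_s\in[0,\beta]$, where $\beta<1$, depend only on the coins. Each agent is active at most $R$ times. From now on, a *step* is an active iteration.

DO-ADP is an instance of the local mode. In (1), the iterate equals $-\alpha y$ plus the initial point and the public consensus terms. The factor $\beta_s$ is a positive power of $\beta$.

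By *plain error feedback* we mean the following instance. We take $\beta=0$ and $\hat y_0=0$. The set $J_s$ indexes the $k$ largest entries in magnitude of the residual $y_s-\hat y_{s-1}$, and
$$\hat y_s=\hat y_{s-1}+\mathrm{Top}_k(y_s-\hat y_{s-1}).\tag{3}$$

## IV. Privacy Analysis

This section answers questions (a) and (b). Fix the agent whose dataset changes, and condition on the auxiliary coins and on all randomness of the other agents. Then $c_s$ and $\mathcal J_s$ are functions of this agent's earlier messages, and its messages determine the whole transcript.

The first lemma applies to an observer of $d$ independent Gaussian blocks. Its cost depends on the number of blocks revealed, even though their choice depends on all blocks.

**Lemma 2.** Let $H\ge\Lambda$. For $w=(w_1,\dots,w_d)\in(\mathbb R^r)^d$, let $\omega(w)$ be a label with at most $e^H$ values. Suppose that each value $\omega$ has a set $J_\omega\subseteq[d]$ of size at most $H$ with the following property: for every fixed $w_{J_\omega}$, the values of the other blocks that give the label $\omega$ form a product set.

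Let $P_t$ be the law of $(\omega(w),w_{J_{\omega(w)}})$ when $w\sim\mathcal N(tv,I)$. If $\|v_j\|\le u\le H^{-1/2}$ for all $j$, then
$$P_0\approx_{Cu\Lambda\sqrt H,\ 2e^{-\Lambda}}P_1.$$

*Proof.* See Appendix B. ∎

Applying Lemma 2 at every time scale shows that sparse observations hide any temporary shift of small total variation.

**Lemma 3.** Let $\tau\le2d$ be a power of two, and let $W_0,\dots,W_\tau$ be a random walk started at zero with $\mathcal N(0,\sigma_0^2I_d)$ increments. Fix $z\in\mathbb R^d$ and scalars $X_0,\dots,X_\tau$ with $X_0=X_\tau=0$. Put $V=\sum_s|X_s-X_{s-1}|$.

An observer applies adaptively chosen $k$-sparse rules to a path at times $1,\dots,\tau-1$. It sees the selected indices and values, and then the endpoint. Its views of the paths $(W_s)$ and $(W_s+X_sz)$ satisfy $\approx_{\varepsilon_0,\,Cde^{-\Lambda}}$, where
$$\varepsilon_0=C\Lambda^{5/2}\,V\|z\|_\infty\sqrt k/\sigma_0,$$
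provided that $\varepsilon_0\le1$.

*Proof.* See Appendix C. ∎

A record shifts $y_s$ permanently. We split this shift into a temporary part, covered by Lemma 3, and a slow ramp, which the noise of $d/k$ steps hides. In the local mode we require
$$\alpha L\,(G+\sigma\sqrt k)\le G\,(k/d)^2.\tag{4}$$
Let $\tau$ be the power of two with $d/k\le\tau<2d/k$. For a sufficiently large absolute constant $C_1$, put
$$\varepsilon_1=\frac{C_1\Lambda^{5/2}G}{(1-\beta)\sigma}\sqrt{\frac kd},\qquad\delta_1=C_1Rd^2e^{-\Lambda}.$$

**Lemma 4.** Suppose that Assumption 1 holds, and in the local mode also Assumption 2 and (4). Run $2\tau$ steps from a given state $(y,m)$ and history. Consider two fixed sequences of records that differ in $N\le R$ positions, all among the first $\tau$. If $(N+2)\varepsilon_1\le1$, then the two joint laws of the messages and the final state satisfy $\approx_{(N+2)\varepsilon_1,\,\delta_1}$.

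*Proof.* See Appendix D. ∎

Define the critical noise level
$$\sigma_\star=G\left(\sqrt{\frac kd}+\frac{\sqrt{R\min\{1,kR/d\}}}{q\varepsilon}\right).$$

**Theorem 1.** Suppose that Assumption 1 holds, and in the local mode also Assumption 2 and (4). Algorithm 1 is $(\varepsilon,\delta)$-DP in each of the following cases.

i) The records are used in a fixed order, each at most $K$ times. Uses of the same record are at least $2d/k$ steps apart, and
$$\sigma\ge\frac{C\Lambda^3}{1-\beta}\cdot\frac G\varepsilon\sqrt{\frac{Kk}d}.\tag{5}$$

ii) The records are sampled independently and uniformly, and
$$\sigma\ge\frac{C\Lambda^4}{1-\beta}\,\sigma_\star.\tag{6}$$

*Proof.* Let $\mathcal D$ and $\mathcal D'$ differ in record 1. Divide the steps into segments of length $\tau$. Pad the end of the run, as needed, with steps that have zero gradient and empty messages.

Introduce a hybrid run that uses $\mathcal D'$ in odd segments and $\mathcal D$ in even segments. We compare it with each of the two true runs. In either comparison the datasets differ only in alternate segments. Join each such segment with its successor to form a *block*, and reveal the state at all block boundaries. Lemma 4 applies to every block. By Lemma 1 i), it suffices to prove the relation with parameters $(\varepsilon/2,\delta/6)$ for each comparison.

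In case i), at most $K$ blocks contain a difference, and each contains only one. Each of them satisfies $\approx_{3\varepsilon_1,\delta_1}$, and the other blocks have identical conditional laws. By (5), $\varepsilon_1\sqrt{K\Lambda}\le c\varepsilon$ with $c$ as small as we wish. Lemma 1 ii) gives the claim.

In case ii), let $\tau_0=\min\{\tau,R\}$ and $\nu=\tau_0/q$. At most $M\le2R/\tau_0$ blocks can contain a difference. Since $\tau_0k/d\le2\min\{1,kR/d\}$, condition (6) gives
$$\Lambda\varepsilon_1\le c,\qquad\Lambda^{3/2}\nu\varepsilon_1\sqrt{R/\tau_0}\le c\varepsilon,\tag{7}$$
again with $c$ as small as we wish.

Fix a block, its initial state and its history. Let $N$ count the draws of index 1 in its first segment. Then $\eta:=\mathbb P\{N\ge1\}\le\min\{1,\nu\}$. Since $\mathbb Ee^N\le e^{2\nu}$, we also have $\mathbb P\{N>2\nu+\Lambda\}\le e^{-\Lambda}$.

The two laws of the block's output are
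$$(1-\eta)Q_0+\eta Q_1\quad\text{and}\quad(1-\eta)Q_0+\eta Q_1',$$
where $Q_0$ is the common law given $N=0$. Given $N\ge1$, replace each draw of index 1 in the first segment by an independent uniform draw from the other indices. The resulting sequence has the law that defines $Q_0$.

Put $\varepsilon_2=3\Lambda(1+\nu)\varepsilon_1$, which is at most 1 by (7). Lemma 4 and this coupling show that both $Q_1$ and $Q_1'$ are related to $Q_0$ with parameters $(\varepsilon_2,\delta_1+e^{-\Lambda}/\eta)$. We have
$$1+\eta(e^{\varepsilon_2}-1)\le e^{2\eta\varepsilon_2},\qquad1-\eta+\eta e^{-\varepsilon_2}\ge e^{-\eta\varepsilon_2}.$$
Hence each mixture is related to $Q_0$ with parameters $(2\eta\varepsilon_2,C\delta_1)$. The two mixtures therefore satisfy $\approx_{\varepsilon',C\delta_1}$, where
$$\varepsilon'=4\eta\varepsilon_2\le24\Lambda\nu\varepsilon_1.$$

By (7), $\varepsilon'\sqrt{M\Lambda}$ is a sufficiently small multiple of $\varepsilon$, so Lemma 1 ii) gives the first parameter $\varepsilon/2$. In both cases, the second parameter is at most $CR^2d^2e^{-\Lambda}$. This is at most $\delta/6$ by the choice of $C_0$. ∎

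**Remark 1.** Suppose that an agent is active with probability $p$ in each of $T$ iterations. It is active more than $R=\lceil2pT+\ln(1/\delta)\rceil$ times with probability at most $\delta$. Theorem 1 with this $R$ therefore gives $(\varepsilon,2\delta)$-DP. No assumption on the graph is needed.

**Remark 2.** The local mode needs some restriction on $\alpha L$, because later gradients can read the hidden state. For an illustration, take plain error feedback with $x=-\alpha y$, and put $u=\mathbf 1^\top y/\sqrt d$. Let the first record have gradient $\pm G\mathbf 1/\sqrt d$. Let all later records have gradient $\max\{-1,\min\{1,2u/G\}\}\,G\mathbf 1/\sqrt d$, so that $\alpha L=2$. If $\sigma\ll G/\sqrt\Lambda$, then $u$ keeps its first sign and grows linearly with high probability. The residual has bounded second moment (Appendix F), so a long run reveals that sign. We do not claim that (4) is the weakest possible condition.

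The next result shows that both terms of $\sigma_\star$ are necessary.

**Theorem 2.** Let $\delta\le\varepsilon^2/(8qd^2R^2)$. Suppose that $R$ steps of plain error feedback are $(\varepsilon,\delta)$-DP for all linear losses that satisfy Assumption 1.

i) For any fixed order of the records, $\sigma\ge c\Lambda^{-1}(G/\varepsilon)\sqrt{k/d}$.

ii) Under uniform sampling, $\sigma\ge c\Lambda^{-3}\sigma_\star$.

*Proof.* See Appendix E. ∎

**Remark 3.** Under sampling, dense communication ($k=d$) requires variance $\widetilde\Theta(G^2[1+R/(q^2\varepsilon^2)])$. Up to logarithms, sparsification gains the full factor $k/d$ when $R\le q^2\varepsilon^2k/d$. It gains nothing when $R\ge\max\{q^2\varepsilon^2,d/k\}$.

**Remark 4.** Theorem 1 of [1] prescribes
$$\sigma^2=\frac{160\,kp^2T\log(1.25/\delta_0)\,G^2}{q^2d\varepsilon^2}$$
for $T\ge q^2\varepsilon^2/(4p^2)$, and its statement leaves $\delta$ unspecified. This level does not depend on $\beta$ or $\gamma$.

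Take $p=1$, a zero initial point and linear losses. As $\beta,\gamma\to0$, the messages of (1) converge almost surely to a rescaling of the increments in (3), since ties have probability zero. DP is preserved under weak limits, so any such calibration must obey Theorem 2. For $T\ge d/k$ and inverse-polynomial $\delta_0$, the prescribed variance is too small by the factor $d/k$, up to logarithms, for $\delta$ in the range of Theorem 2.

## V. Convergence Analysis

We now turn to question (c). To separate the effect of the noise from that of the graph, we take a complete graph with all agents active. Each agent runs plain error feedback with uniform sampling for $R=T$ steps. In step $t+1$, all gradients are taken at the public point
$$x_t=x_0-\frac\alpha n\sum_{i=1}^n\hat y_{i,t}.$$
The following bound comes from the standard error-feedback argument of [2].

**Theorem 3.** Suppose that Assumptions 1 and 2 hold, that $f\ge f^*$, and that $\alpha\le1/(2L)$. Then
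$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2\le\frac{4(f(x_0)-f^*)}{\alpha T}+\frac{2\alpha L(G^2+\sigma^2d)}n+4\alpha^2L^2\frac{d^2}{k^2}\,(2G^2+\sigma^2k).$$

*Proof.* See Appendix F. ∎

**Corollary 1.** Treat $G$, $L$ and $f(x_0)-f^*$ as constants. Let $k=\lceil\sqrt d\,\rceil$ and $T\le q^2\varepsilon^2/\sqrt d$. There are $\sigma$ and $\alpha$ for which the algorithm is $(\varepsilon,\delta)$-DP and
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2=\widetilde O\left(\frac{d^{1/4}}{\sqrt{nT}}+\frac{d^{1/3}}{T^{2/3}}\right).$$

*Proof.* Take equality in (6), so that $\sigma^2=\widetilde O(d^{-1/2})$. Theorem 3 gives the bound $\widetilde O(1/(\alpha T)+\alpha\sqrt d/n+\alpha^2d)$. Choose
$$\alpha=\min\big\{1/(2L),\ d^{-1/4}\sqrt{n/T},\ (dT)^{-1/3}\big\}.\qquad∎$$

**Remark 5.** For $k=d$ and $\delta$ as in Theorem 2, privacy forces $\sigma=\widetilde\Omega(G)$. The bound of Theorem 3 is then $\widetilde\Omega(\sqrt{d/(nT)})$ for every step size. Sparsification thus improves the leading term by $d^{1/4}$ while sending $\sqrt d$ times fewer coordinates.

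The same gain is obtained by summing $d/k$ noisy gradients before each dense transmission; see [14] for the role of batch size in private optimization. We therefore do not claim a better minimax rate. Our results show that error feedback provides the privacy benefit of this batching automatically.

## VI. Conclusion

We have determined, up to logarithmic factors, the noise needed by $\mathrm{Top}_k$ sparsification with error feedback. Sparse messages hide an isolated use of a record by the full compression ratio. Over a long run they reveal its average contribution as well as dense messages do.

Our logarithmic factors are too large for practical calibration, so a sharp numerical accountant would be valuable. It also remains open to find the weakest step-size condition for hidden local iterates, and to treat triggers that couple the unsent coordinates, such as Euclidean-norm triggers.

## Appendix A: Proof of Lemma 1 iii)

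Under the first process, the log-likelihood ratio is $M+Q/2$, where
$$M=\sum_s\frac{\langle b_s-b'_s,Z_s-b_s\rangle}{\sigma^2},\qquad Q=\sum_s\frac{\|b_s-b'_s\|^2}{\sigma^2}.$$
For $\lambda>0$ we have $\mathbb Ee^{\lambda M-\lambda^2Q/2}=1$. Hence $M\le\Lambda/\lambda+\lambda Q/2$ except with probability $e^{-\Lambda}$.

Take $\lambda=\sqrt{2\Lambda}/\mu$. Outside an event of probability $\eta+e^{-\Lambda}$, the log-likelihood ratio is at most $\mu\sqrt{2\Lambda}+\mu^2/2\le2\mu\sqrt\Lambda$. The other direction is symmetric. ∎

## Appendix B: Proof of Lemma 2

We may assume $u>0$. Fix an output $(\omega,w_J)$ with $J=J_\omega$, and let $\prod_{j\notin J}A_j$ be its product set. Write $\gamma_{j,t}=\mathcal N(tv_j,I_r)$, and let $\varphi$ be the standard Gaussian density. The log-density of this output under $P_t$ is
$$F(t)=\sum_{j\in J}\ln\varphi(w_j-tv_j)+\sum_{j\notin J}\ln\gamma_{j,t}(A_j).$$

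*Step 1: The unrevealed blocks are weakly constrained.* Call the output *typical* if $\prod_{j\notin J}\gamma_{j,0}(A_j)\ge e^{-2H}$. Integrating over $w_J$ and summing over the labels shows that the other outputs have $P_0$-probability at most $e^He^{-2H}\le e^{-\Lambda}$. For a typical output, the numbers $p_j=1-\gamma_{j,0}(A_j)$ satisfy
$$\sum_{j\notin J}p_j\le-\sum_{j\notin J}\ln(1-p_j)\le2H.\tag{8}$$

*Step 2: Curvature of $F$.* Put $\lambda=1/(u\sqrt H)\ge1$ and let $|t|\le\lambda$. Then $|t|u\le\Lambda^{-1/2}$.

Fix $j\notin J$ with $v_j\ne0$, and write $A=A_j$. The variable $Z=\langle w_j-tv_j,v_j\rangle/\|v_j\|$ is standard normal under $\gamma_{j,t}$. Differentiating twice gives
$$-\frac{d^2}{dt^2}\ln\gamma_{j,t}(A)=\|v_j\|^2\big(1-\mathrm{Var}_t(Z\mid A)\big).$$
We claim that
$$1-\mathrm{Var}_t(Z\mid A)\le3\,\mathbb E_t\big[(1+Z^2)1_{A^c}\big].\tag{9}$$
This is immediate if $\gamma_{j,t}(A^c)\ge1/3$. Otherwise it follows by adding the two bounds
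$$1-\mathbb E_t[Z^2\mid A]\le\mathbb E_t[Z^21_{A^c}],\qquad\mathbb E_t[Z\mid A]^2=\frac{\mathbb E_t[Z1_{A^c}]^2}{\gamma_{j,t}(A)^2}\le\mathbb E_t[Z^21_{A^c}].$$
The second bound uses the Cauchy–Schwarz inequality.

On $\{|Z|\le3\sqrt\Lambda\}$, the density ratio satisfies
$$\frac{d\gamma_{j,t}}{d\gamma_{j,0}}=\exp\Big(t\|v_j\|Z+\tfrac12t^2\|v_j\|^2\Big)\le e^4.$$
Also $\mathbb E_t[(1+Z^2)1_{\{|Z|>3\sqrt\Lambda\}}]\le Ce^{-\Lambda}\le C/d$. The right side of (9) is therefore at most $C(\Lambda p_j+1/d)$.

Each $j\in J$ contributes at most $u^2$ to $-F''$. By (8), every typical output satisfies
$$-F''(t)\le\kappa:=Cu^2\Lambda H\qquad\text{for }|t|\le\lambda.$$

*Step 3: The privacy loss.* For a typical output, $F(t)+\kappa t^2/2$ is convex on $[-\lambda,1]$. Comparing its value at $0$ with its values at the endpoints gives
$$F(0)-F(1)\le\frac{F(-\lambda)-F(0)}\lambda+\kappa\lambda.$$
Since $P_{-\lambda}$ is a probability measure, $\mathbb E_{P_0}e^{F(-\lambda)-F(0)}\le1$. Thus $F(-\lambda)-F(0)\le\Lambda$ except with probability $e^{-\Lambda}$.

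Outside an event of $P_0$-probability $2e^{-\Lambda}$, we conclude that
$$F(0)-F(1)\le\Lambda/\lambda+\kappa\lambda\le Cu\Lambda\sqrt H.$$
This proves one direction. The substitution $w\mapsto v-w$ preserves the hypotheses and gives the other. ∎

## Appendix C: Proof of Lemma 3

For a dyadic interval $I=[a,b]\subseteq[0,\tau]$ of length $|I|\ge2$, let $\psi_I$ be its tent function. It vanishes outside $(a,b)$, equals 1 at the midpoint, and is linear on each half. Successive linear interpolation gives
$$X=\sum_Ic_I\psi_I,\qquad c_I=X_{(a+b)/2}-\frac{X_a+X_b}2.$$
There are $\tau-1$ terms. Each $|c_I|$ is at most half the variation of $X$ on $I$. Summing over the scales gives
$$\sum_I|c_I|\le\tfrac12V\log_2\tau\le CV\Lambda.\tag{10}$$

We add the terms $c_I\psi_Iz$ one at a time. The terms already added form a deterministic path, which we absorb by translating the rules.

To add the term for $I=[a,b]$, condition on the walk at all times outside $(a,b)$. The new term does not change those values. The interior paths of the $d$ coordinates are independent Gaussian bridges. Each has density proportional to $\exp(-\sum(\text{increments})^2/(2\sigma_0^2))$, and is an invertible affine image of a standard Gaussian block $w_j$.

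The squared increments of $\psi_I$ sum to $4/|I|$. The new term therefore shifts each block by a vector of norm at most
$$u=\frac{2|c_I|\,\|z\|_\infty}{\sigma_0\sqrt{|I|}}.$$

Take as the label the sequence $\omega=(J_s)_{a<s<b}$, and let $J_\omega$ be the union of these sets. Put $H=k|I|\Lambda$. There are at most $(d+1)^{k|I|}\le e^H$ labels, and $|J_\omega|\le H$.

Fix $\omega$ and the paths of the coordinates in $J_\omega$. These determine all messages in the window, and hence all rules used there. By Definition 2, the condition that these rules select the prescribed sets is an intersection of product sets, and so is a product set. The observer's whole view is a function of $(\omega,w_{J_\omega})$ and of the values on which we conditioned.

Finally,
$$u\sqrt H=2|c_I|\,\|z\|_\infty\sqrt{k\Lambda}/\sigma_0,$$
in which the length of $I$ has cancelled. This quantity is at most $\varepsilon_0\le1$, so Lemma 2 applies. The term for $I$ has parameters
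$$\big(C\Lambda^{3/2}|c_I|\,\|z\|_\infty\sqrt k/\sigma_0,\ \ 2e^{-\Lambda}\big).$$
Lemma 1 i) and (10) complete the proof. ∎

## Appendix D: Proof of Lemma 4

*Step 1: Public mode, one difference.* Condition on everything before the step at which the records differ, and renumber that step as 1. At least $\tau+1$ steps of the block remain, including step 1. The difference $z$ of the two gradients is now fixed, and $\|z\|_\infty\le2G/\sqrt d$.

Put $\rho_1=1$, $\rho_s=\beta_s\rho_{s-1}$, $X_0=0$ and $X_s=\sum_{h\le s}\rho_h$. Then $0\le\rho_s\le\beta^{s-1}$ and $X_s\le1/(1-\beta)$. By linearity of (2), the two runs satisfy
$$y_s=a_s+W_s\qquad\text{and}\qquad y_s=a_s+W_s+X_sz.$$
Here $W$ is the response to the new noise, and $a_s$ is the same function of the earlier messages in both runs. We absorb $a_s$ into the rules.

It suffices to compare the first $\tau-1$ messages together with $(y_\tau,y_{\tau+1})$. These determine the next two messages and the state after step $\tau+1$. From then on, the two runs use the same transition laws.

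Let $\chi_s=\min\{1,s/\tau\}$, and split $X$ into the ramp $\chi X$ and the temporary part $(1-\chi)X$.

The increments of the ramp are
$$r_s=\rho_s\chi_s+X_{s-1}(\chi_s-\chi_{s-1}).$$
Since $s\beta^{s-1}\le1/(1-\beta)$, they lie in $[0,2/((1-\beta)\tau)]$. Adding $\chi_sX_sz$ to $W_s$ is the same as adding $(r_s-\beta_sr_{s-1})z$ to $\theta_s$, where $r_0=0$. Over $\tau+1$ steps, this shift has norm at most
$$\frac{2\sqrt{\tau+1}\,\|z\|}{(1-\beta)\tau}\le\frac{CG}{1-\beta}\sqrt{\frac kd}.$$
By Lemma 1 iii), removing the ramp has parameters $(\varepsilon_1/2,e^{-\Lambda})$.

The temporary part vanishes at times $0$, $\tau$ and $\tau+1$. Its variation is at most $2/(1-\beta)$. In each coordinate, the increments of $W$ have covariance $\sigma^2(B^\top B)^{-1}$, where $B$ has ones on its diagonal and the entries $-\beta_s$ just below it. Since $\|B\|\le2$, this covariance dominates $\sigma^2I/4$.

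We can therefore write $W=W'+W''$, where $W'$ is a random walk with $\sigma_0=\sigma/2$ and $W''$ is an independent Gaussian path. Condition on $W''$ and on increment $\tau+1$ of $W'$. By Lemma 3, removing the temporary part has parameters $(\varepsilon_1/2,Cde^{-\Lambda})$.

One difference thus has parameters $(\varepsilon_1,Cde^{-\Lambda})$. Changing $N$ positions one at a time proves the lemma in the public mode.

*Step 2: Local mode.* Let $\bar y_s$ solve (2) from the block's initial state with all gradients and noise set to zero. Define the *frozen* run by taking the gradients at $c_s-\alpha\bar y_{s-1}$. Given the initial state, the frozen run is in the public mode.

Fix a sequence of records. In both the true and the frozen run, $y_s-\bar y_s$ is a sum of at most $2\tau$ noisy gradients, with deterministic coefficients in $[0,1/(1-\beta)]$. A Gaussian tail bound in each coordinate, together with $d\le k\tau$, gives
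$$\max_s\|y_s-\bar y_s\|\le\frac{2\tau G+\sigma\sqrt{4\tau d\Lambda}}{1-\beta}\le\frac{2\tau\sqrt\Lambda\,(G+\sigma\sqrt k)}{1-\beta},$$
except with probability $4\tau de^{-\Lambda}$.

In both runs, the output is the same function of the noisy gradients. Given the same past, their conditional means differ by at most $\alpha L\|y_{s-1}-\bar y_{s-1}\|$. Lemma 1 iii) applies with
$$\mu=\frac{(2\tau)^{3/2}\sqrt\Lambda\,\alpha L(G+\sigma\sqrt k)}{(1-\beta)\sigma}\le\frac{8\sqrt\Lambda\,G}{(1-\beta)\sigma}\sqrt{\frac kd},$$
where the inequality uses (4) and $\tau<2d/k$. The true and frozen runs are therefore related with parameters $(\varepsilon_1,Cd^2e^{-\Lambda})$.

Pass to the frozen run, change the $N$ records by Step 1, and pass back. Lemma 1 i) gives the result. ∎

## Appendix E: Proof of Theorem 2

Put $a=G/\sqrt d$. Under $\mathbb P_0$, all records have zero gradient. Under $\mathbb P_1$, one record has gradient $a\mathbf 1$ and the others have zero gradient. For a fixed order, we take this record to be the first one used.

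Let $W_s=\sum_{h\le s}\theta_h$. The observer can compute $S_t=\mathbf 1^\top\hat y_t$. Put
$$B_t=2\sigma\Lambda\sqrt{t\min\{d,kt\}}.$$

*Step 1: The null law.* Under $\mathbb P_0$, negating all the noise in one coordinate leaves every selection unchanged. The nonzero entries of $\hat y_t$ therefore have independent uniform signs, given their magnitudes. There are at most $\min\{d,kt\}$ such entries. Except with probability $2dRe^{-\Lambda}$, all of them have magnitude at most $\sigma\sqrt{2t\Lambda}$. Hoeffding's inequality and DP give
$$\mathbb P_0\{|S_t|>B_t\}\le\delta,\qquad\mathbb P_1\{|S_t|>B_t\}<4\delta.\tag{11}$$

*Step 2: The noise floor.* Consider
$$\Phi(u)=\tfrac12\max_{|J|=k}\sum_{j\in J}([\theta_1]_j+u)^2.$$
The function $\Phi(u)-ku^2/2$ is a maximum of affine functions, so it is convex. In the absence of ties, $\Phi'(u)$ is the sum of the entries of $\mathrm{Top}_k(\theta_1+u\mathbf 1)$. Hence, almost surely,
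$$\Phi'(a)\ge\Phi'(0)+ka.\tag{12}$$
The law of $\Phi'(0)$ is symmetric, so $\mathbb P_1\{S_1\ge ka\}\ge1/(2q)\ge4\delta$. By (11), $ka\le B_1$, that is,
$$\sigma\ge\frac{a\sqrt k}{2\Lambda}.\tag{13}$$

*Step 3: Privacy bounds the mean.* Let $\bar S_t$ be $S_t$ clipped to $[-B_t,B_t]$. Its null mean is zero. Applying DP to $\bar S_t+B_t$ gives $\mathbb E_1\bar S_t\le4\varepsilon B_t$.

By (13), $(\mathbb E_1S_t^2)^{1/2}\le dR(\sigma+a)\le3\Lambda\sigma dR$. The Cauchy–Schwarz inequality, (11) and the condition on $\delta$ then give $\mathbb E_1|S_t-\bar S_t|\le3\varepsilon B_t$. Thus
$$\mathbb E_1S_t\le7\varepsilon B_t.\tag{14}$$
For a fixed order, (12) gives $\mathbb E_1S_1\ge ka$, and part i) follows. From now on the records are sampled uniformly, and we work under $\mathbb P_1$.

*Step 4: Selection does not cancel the drift.* Condition on the sampled indices. Then $y_s=W_s+D_s\mathbf 1$, where $D_s$ is $a$ times the number of uses of the special record up to step $s$. Let $t_j$ be the last step at which coordinate $j$ is sent, with $t_j=0$ if there is none. Then $[\hat y_R]_j=[W_{t_j}]_j+D_{t_j}$.

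We claim that $\mathbb E[W_{t_j}]_j\ge0$. Since $\mathbb E[W_R]_j=0$, it suffices to show that for every $t<R$,
$$\mathbb E\big[[W_R-W_t]_j\,1_{\{t_j=t\}}\big]\le0.\tag{15}$$
This is trivial for $k=d$, so let $k<d$. Condition on all noise up to step $t$, on which $j$ is sent at step $t$ or $t=0$. Condition also on all noise in the other coordinates.

While $j$ stays silent, the other coordinates evolve as if it were absent. Let $h_s$ be their $k$-th largest residual magnitude in that evolution. Up to a null set, $j$ stays silent exactly when
$$|Z_s+D_s-D_t|\le h_s\quad\text{for all }t<s\le R,\qquad Z_s=[W_s-W_t]_j.$$

Let $\phi_s$ be the subprobability density of $Z_s$ on the event of silence through step $s$. We show by induction that $\phi_s(-u)\ge\phi_s(u)$ for $u\ge0$. The first Gaussian increment is symmetric. Multiplication by the indicator of the silence condition preserves the property, because $D_s-D_t\ge0$. Convolution with the $\mathcal N(0,\sigma^2)$ density $\varphi_\sigma$ also preserves it, because the resulting difference is
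$$\int_0^\infty\big(\phi_s(-v)-\phi_s(v)\big)\big(\varphi_\sigma(u-v)-\varphi_\sigma(u+v)\big)\,dv\ge0.$$
This proves (15).

Put $s_0=\lceil R/2\rceil$, and let $U$ count the distinct coordinates sent in steps $s_0,\dots,R$. Each of them has $D_{t_j}\ge D_{s_0}$. Therefore
$$\mathbb E_1S_R\ge\mathbb E_1[D_{s_0}U].\tag{16}$$

*Step 5: Many distinct coordinates are sent.* Put
$$m=\min\{d,kR\},\qquad\xi=\frac{a\sqrt R}{q\sigma},\qquad h=\frac{\sigma\sqrt R}{100}.$$
Condition on sampled indices that use the special record at most $1+2R/q$ times. By (13), $D_R/h\le C(\Lambda+\xi)$.

Let $s\in[3R/4,R]$. Given the run before step $s_0$, each coordinate of $y_s-\hat y_{s_0-1}$ is Gaussian with variance at least $\sigma^2R/4$. It has magnitude at most $h$ with probability less than $0.02$. Call $s$ *good* if at least $d/2$ of these coordinates have magnitude greater than $h$. Two applications of Markov's inequality show that at least $R/8$ steps are good with probability at least $0.9$.

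With probability at least $0.9$, we also have
$$\|W_s-W_{s'}\|_\infty\le\sigma\sqrt{2\Lambda(s-s')}\qquad\text{for all }s'<s\le R.$$

Suppose that both events hold and that $U\le d/4$. At each good step, some coordinate that is never sent in $[s_0,R]$ has a residual of magnitude greater than $h$. All $k$ residuals sent at that step are at least as large. This gives at least $kR/8$ transmissions of magnitude greater than $h$.

Each transmitted residual is the increment of one coordinate of $y$ since that coordinate was last sent, or since the start. For a fixed coordinate, these time intervals do not overlap. On each of them, either the noise or the drift contributes at least $h/2$. The first case forces a length of at least $cR/\Lambda$, and the second occurs at most $2D_R/h$ times. One coordinate therefore accounts for at most $C(\Lambda+\xi)$ of the transmissions, and $U\ge ckR/(\Lambda+\xi)$.

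Since $U\ge1$ always, we conclude that
$$\mathbb E[U\mid\text{indices}]\ge c\max\Big\{1,\frac m{\Lambda+\xi}\Big\}.\tag{17}$$

*Step 6: Conclusion.* Given that the special record is used at a particular step, it is used at most $2R/q$ other times with probability at least $1/2$, by Markov's inequality. The index sequences considered in Step 5 therefore contribute at least $aR/(4q)$ to $\mathbb E_1D_{s_0}$. Combining (14), (16) and (17) gives
$$\xi\max\Big\{1,\frac m{\Lambda+\xi}\Big\}\le C\varepsilon\Lambda\sqrt m.$$

If $\xi\le\Lambda$, this yields $\xi\le C\varepsilon\Lambda^2/\sqrt m$. If $\xi>\Lambda$, it yields $m\le C\Lambda^2$, and hence $\xi\le C\varepsilon\Lambda\sqrt m\le C\varepsilon\Lambda^3/\sqrt m$. In both cases,
$$\sigma\ge\frac{c\,a\sqrt{Rm}}{\Lambda^3q\varepsilon}.$$
Together with (13), this proves part ii). ∎

## Appendix F: Proof of Theorem 3

Put $\kappa=k/d$ and $e_{i,t}=y_{i,t}-\hat y_{i,t}$. Removing the $k$ largest entries of a vector leaves at most a fraction $1-\kappa$ of its squared norm. Since the noise is centered and independent of the past, Young's inequality gives
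$$\mathbb E\|e_{i,t}\|^2\le(1-\kappa)\big(\mathbb E\|e_{i,t-1}+g_{i,t}\|^2+\sigma^2d\big)\le\Big(1-\frac\kappa2\Big)\mathbb E\|e_{i,t-1}\|^2+\frac{2G^2}\kappa+\sigma^2d.$$
Hence $\mathbb E\|e_{i,t}\|^2\le\mathcal E:=2(d/k)^2(2G^2+\sigma^2k)$.

The virtual iterate $\tilde x_t=x_0-\frac\alpha n\sum_iy_{i,t}$ satisfies $\mathbb E\|\tilde x_t-x_t\|^2\le\alpha^2\mathcal E$. Its increment is $-\alpha$ times an unbiased estimate of $\nabla f(x_t)$ with variance at most $(G^2+\sigma^2d)/n$. Smoothness and the inequality $-\langle u,v\rangle\le\frac12\|u-v\|^2-\frac12\|v\|^2$ give
$$\mathbb Ef(\tilde x_{t+1})\le\mathbb Ef(\tilde x_t)-\frac{\alpha(1-\alpha L)}2\,\mathbb E\|\nabla f(x_t)\|^2+\frac{\alpha^3L^2\mathcal E}2+\frac{\alpha^2L(G^2+\sigma^2d)}{2n}.$$
Use $\alpha L\le1/2$, sum over $t$, and divide by $\alpha T/4$. ∎
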